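\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{palatino}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\relu}{\mathsf{relu}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\PCA}{\mathrm{PCA}}
\newcommand{\iprod}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\|#1\|}

\title{One stage costs one neuron:\\ tight correlational query bounds for learning shallow networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
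Chen and Narayanan~\cite{CN} showed that a linear combination of $k$ ReLUs can be learned under the $d$-dimensional Gaussian measure in a single stage: estimate a fixed set of correlations, and compute from them a list of candidates to validate. We determine, for every fixed $k\ge 6$ and up to logarithmic factors, how accurate the correlations must be for any such algorithm to reach error $\epsilon$ in polynomial time. The answer is $d^{-\lceil k/2\rceil}\epsilon^{2k/3}$. For arbitrary adaptive correlational query algorithms it is $d^{-\lfloor k/2\rfloor}\epsilon^{2(k-1)/3}$, so the restriction to one stage costs exactly as much as one more neuron in the target. With neither adaptivity nor validation it is $d^{-k}\epsilon^{2(2k-1)/3}$. Each of the three lower bounds is matched by an algorithm. Earlier lower bounds determined the exponent of $d$ only up to a constant factor, and did not force the exponent of $1/\epsilon$ to grow with $k$.
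\end{abstract}

\section{Introduction}

Let $\gamma$ be the standard Gaussian measure on $\R^d$, and let $\cC_k$ be the class of networks
\[
    f(x)=\sum_{i=1}^k\lambda_i\,\relu(\iprod{u_i,x})\,,\qquad u_i\in\bS^{d-1}\,,\qquad \sum_i|\lambda_i|\le 1\,.
\]
The learning problem is to find $\hat f$ with $\norm{f-\hat f}_{L_2(\gamma)}\le\epsilon$ for an unknown $f\in\cC_k$. A \emph{correlational statistical query} (CSQ) algorithm accesses $f$ by submitting functions $q$ with $\norm{q}_{L_2(\gamma)}\le1$. An oracle returns $\E_\gamma[qf]$ up to an additive error of at most $\tau$, the \emph{tolerance}. Estimating a Hermite moment of the labels is the standard example of such a query.

Chen et al.~\cite{CDGKM} gave a CSQ algorithm that runs in polynomial time for each fixed $k$. Chen and Narayanan~\cite{CN} simplified it to a single stage with complexity $(dk/\epsilon)^{O(k^2)}$, and Diakonikolas and Kane~\cite{DK} obtained $(dk/\epsilon)^{O(k)}$. In the other direction, Diakonikolas, Kane, Kontonis and Zarifis~\cite{DKKZ} (see also~\cite{GGJKK}) showed that a CSQ algorithm needs tolerance $d^{-\Omega(k)}$ or $2^{d^{\Omega(1)}}$ queries. These results do not say whether the exponent of $1/\epsilon$ has to grow with $k$, or whether anything is lost by working in one stage. The second question requires exact exponents, since by~\cite{DK} an exponent of order $k$ is available either way.

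We compare three kinds of CSQ learner, each with a \emph{budget} $Q$.
\begin{itemize}
    \item An \emph{adaptive} learner makes at most $Q$ queries, each of which may depend on earlier answers, and outputs one function.
    \item A \emph{one-stage} learner chooses at most $Q$ queries before seeing any answer, and outputs a list of at most $Q$ functions. Selecting the best one is free. The algorithm \textsc{NetLearn} of~\cite{CN} is of this kind.
    \item A \emph{non-adaptive} learner is a one-stage learner whose list has length one.
\end{itemize}
A learner \emph{succeeds at tolerance $\tau$} if, for every $f\in\cC_k$ and every oracle of that tolerance, with probability at least $2/3$ one of its outputs is within $\epsilon$ of $f$. Define
\[
    \tau_n\triangleq d^{-\lfloor n/2\rfloor}\,\epsilon^{2(n-1)/3}\,.
\]

\begin{theorem}\label{thm:main}
    For every $k\ge6$ there are $c,C>0$, depending only on $k$, for which the following holds. Set
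    \[
        n=k\ \text{ for adaptive learners},\quad n=k+1\ \text{ for one-stage learners},\quad n=2k\ \text{ for non-adaptive learners}.
    \]
    \begin{enumerate}
        \item[(a)] If $\epsilon\le c$ and $p\triangleq\log(Qd/\epsilon)\le c\sqrt d$, then no learner of the given kind with budget $Q$ succeeds at tolerance $Cp^{\lfloor n/2\rfloor}\,\tau_n$.
        \item[(b)] For all $d\ge2k$ and $0<\epsilon<1$, a learner of the given kind succeeds at tolerance $c\,\tau_n$, with budget and runtime at most $(d/\epsilon)^C$.
    \end{enumerate}
\end{theorem}

\noindent For polynomial budgets, (a) and (b) match up to a power of $\log(d/\epsilon)$. The lower bounds allow arbitrary hypotheses and unlimited computation. The algorithms output hypotheses of the same form as in~\cite{CN}, a linear function plus $k$ absolute values.

The tolerance $(\epsilon/d)^{O(k^2)}$ used in~\cite{CN} can therefore be relaxed to $\tau_{k+1}$, and essentially no further, while keeping one stage. Adaptivity gains a further factor of $\epsilon^{-2/3}$ for even $k$, and $d\,\epsilon^{-2/3}$ for odd $k$. Taking $\epsilon=d^{-B}$ with $B$ large in (a) also rules out any CSQ learner whose budget and inverse tolerance are $d^{g(k)}\epsilon^{-o(k)}$, whatever the function $g$.

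\subsection{Comparison to~\cite{CN} and other work}

All three thresholds come from one example. Place $n$ neurons on an arc of length about $\delta$, and weight them as in a divided difference of order $n-1$. The network has norm at least of order $\delta^{3/2}$, but its low-order moments are only of order $\delta^{n-1}$. Setting $\delta^{3/2}\approx\epsilon$ gives the power of $\epsilon$ in $\tau_n$. After a small adjustment, the same $n$ neurons make all Hermite moments of order less than $2\lfloor n/2\rfloor$ vanish exactly, which gives the power of $d$. The three kinds of learner differ in how many of these neurons can be supplied by the oracle instead of the target: none, one, or $k$.

The analysis in~\cite{CN} rests on a univariate polynomial of degree $k^2$ that isolates a cluster of neurons. We replace it by a multivariate interpolant of degree $k-1$ whose size does not depend on the distances between the neurons (Lemma~\ref{lem:poly}). A one-stage learner then needs, besides the linear term, only the moment tensor of order $2\lceil k/2\rceil$, where~\cite{CN} goes up to order $2k^2+2$ and~\cite{DK} up to order $4k$. The interpolant bounds the order-$m$ moment of $k$ neurons by $O(m^{(k-1)/2})$ times a low-order moment. The Schur polynomial argument of~\cite{DK} gives the same kind of comparison with the factor $O(m^{k-1})$.

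The adaptive upper bound needs a different algorithm. The several stages of~\cite{CDGKM} reuse the same low-order correlations, so that algorithm is one-stage in our sense. The algorithm of~\cite{DK} finds a $k$-dimensional subspace non-adaptively, and that subspace determines a short list. Both are thus subject to the one-stage lower bound. Our algorithm instead repeatedly magnifies the neighborhood of a candidate direction, using queries whose degree increases as the neighborhood shrinks.

Several ingredients come from earlier work. Hiding a planar network with vanishing moments in a random plane is the method of~\cite{DKKZ}, which builds on~\cite{DKS}. Nearly colliding atoms and divided differences are familiar from mixture estimation and super-resolution~\cite{WY,BGY}. Bounding a single query by Fourier analysis and hypercontractivity follows Dudeja and Hsu~\cite{DH}, and spherical harmonics are used for query lower bounds for index models in~\cite{JKMS,LM}. Our interpolant is a homogeneous version of Kergin's~\cite{Ker,Mic}.

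Theorem~\ref{thm:main} concerns correlational queries and signed weights. Algorithms that use the labels nonlinearly can avoid the factor $d^{\Omega(k)}$~\cite{CKM}, and networks with positive weights can be learned in fully polynomial time~\cite{DDWZ,Zhe}.

\section{Preliminaries}

\paragraph{Notation.}
The symbols $\lesssim,\gtrsim,\asymp$ and $O(\cdot)$ hide factors that depend only on $k$. The integers $n,\ell,s$ that count atoms, interpolation degrees and derivatives are always bounded in terms of $k$, while the Hermite degree $m$ is not. We write $\norm{\cdot}$ and $\iprod{\cdot,\cdot}$ for the Euclidean structure on vectors, the Frobenius structure on tensors, and the $L_2(\gamma)$ structure on functions on $\R^d$. The contraction of a tensor $T$ with $v$ in one mode is $T(v,\cdot)$. The projectors onto a subspace $V$ and its complement are $\Pi_V$ and $\Pi_V^\perp$. For unit vectors, $\dist(u,u')\triangleq\min(\norm{u-u'},\norm{u+u'})$, which is within a factor $\sqrt2$ of the sine of the angle between them. Runtimes are in real arithmetic, with exact singular value decompositions.

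\subsection{ReLU networks}

Let $\mu$ be a signed measure on $\bS^{d-1}$ with atoms $u_i$ and weights $\mu_i$. Write $\mu(F)=\sum_i\mu_iF(u_i)$, $\norm{\mu}_1=\sum_i|\mu_i|$, and
\[
    f_{w,\mu}(x)\triangleq\iprod{w,x}+\sum_i\mu_i\,|\iprod{u_i,x}|\,.
\]
Since $\relu(t)=(t+|t|)/2$, every $f\in\cC_k$ has this form with $k$ atoms and $\norm{w},\norm{\mu}_1\le1$. Moving $u_i$ to $u_i'$ changes the function by at most $|\mu_i|\,\dist(u_i,u_i')$ in norm.

\begin{lemma}\label{lem:kink}
    If $\mu$ has at most $2k$ atoms and $\dist(u_1,u_i)\ge\delta$ for all $i\ge2$, where $\delta\le1$, then $\norm{f_{w,\mu}}\gtrsim|\mu_1|\,\delta^{3/2}$.
\end{lemma}

\begin{proof}
    Write $x=tu_1+y$ with $y\perp u_1$. For $i\ge2$, the Gaussian $\iprod{u_i,y}$ has standard deviation at least $\delta/\sqrt2$. So for some $a\asymp\delta$, with probability at least $1/2$ all of these exceed $a$ in absolute value. For such $y$, the function of $t\in[-a,a]$ is $\mu_1|t|$ plus an affine function, and the integral of its square is $\gtrsim\mu_1^2a^3$.
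\end{proof}

\subsection{Moment tensors}

Define $T_m(\mu)\triangleq\sum_i\mu_iu_i^{\otimes m}$. Let $h_m$ be the normalized Hermite polynomial, and $H_m(x)$ the symmetric Hermite tensor, for which $\iprod{H_m(x),u^{\otimes m}}=h_m(\iprod{u,x})$ when $\norm u=1$. The maps $X\mapsto\iprod{X,H_m(\cdot)}$ are isometries from symmetric tensors into $L_2(\gamma)$ with mutually orthogonal images. We have $|t|=\sum_{m\text{ even}}c_mh_m(t)$ with $|c_m|\asymp(m+1)^{-5/4}$; see~\cite[Lemma 3.1]{DK}. Hence, for even $m$,
\begin{equation}\label{eq:hermite}
    \E_\gamma\bigl[f_{w,\mu}\,\iprod{X,H_m}\bigr]=c_m\iprod{X,T_m(\mu)}\,,\qquad\text{and}\qquad
    \norm{f_{w,\mu}}^2=\norm w^2+\sum_{m\text{ even}}c_m^2\norm{T_m(\mu)}^2\,.
\end{equation}
With one query per entry, a learner can estimate $w$ to error $\tau\sqrt d$, and $T_\ell(\mu)$ to error $O(\tau d^{\ell/2})$ for even $\ell$.

\begin{lemma}\label{lem:sum}
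    Let $s\ge2$, $0<\eta\le1$ and $\norm\mu_1\lesssim1$. If $\norm{T_m(\mu)}\lesssim A+\eta\,(m+1)^{s/2}$ for all even $m$, then $\norm{f_{0,\mu}}\lesssim A+\eta^{3/(2s)}$.
\end{lemma}

\begin{proof}
    In Eq.~\eqref{eq:hermite}, use the hypothesis for $m\le m_0=\eta^{-2/s}$ and the bound $\norm{T_m(\mu)}\lesssim1$ for $m>m_0$. The sum is $\lesssim A^2+\eta^2m_0^{s-3/2}+m_0^{-3/2}=A^2+2\eta^{3/s}$.
\end{proof}

Given tensors $\hat A_1,\hat A_2,\dots$, flatten each to a matrix with $d$ rows and place these side by side. Let $\PCA(\hat A_1,\hat A_2,\dots)$ be the span of the top $k$ left singular vectors of the result.

\begin{lemma}\label{lem:pca}
    Suppose each $A_j$ is a linear combination of $y_1^{\otimes\ell},\dots,y_k^{\otimes\ell}$, and $\sum_j\norm{\hat A_j-A_j}^2\le\zeta^2$. Then $\sum_j\norm{A_j(v,\cdot)}^2\le4\zeta^2$ for every unit vector $v\perp\PCA(\hat A_1,\hat A_2,\dots)$.
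\end{lemma}

\begin{proof}
    The exact matrix has rank at most $k$, so the $(k+1)$-st singular value of the estimated matrix is at most $\zeta$. Now apply the triangle inequality.
\end{proof}

\subsection{Smooth test functions}

Extend a function $F$ on $\bS^{d-1}$ by $F(z)=F(z/\norm z)$. Its smoothness at scale $r\le1$ is measured by
\[
    \norm F_{s,r}\triangleq\max_{0\le j\le s}\ r^j\sup_{\norm u=1}\norm{D^jF(u)}_{\sf op}\,,\qquad\norm F_{C^s}\triangleq\norm F_{s,1}\,.
\]
Because we use operator norms, the product and chain rules introduce no dependence on $d$. In particular $\norm{FF'}_{s,r}\lesssim\norm F_{s,r}\norm{F'}_{s,r}$.

\begin{lemma}\label{lem:bernstein}
    If $\phi(u)=\iprod{X,u^{\otimes m}}$ on the sphere and $\norm X\le1$, then $\norm\phi_{s,r}\lesssim1+(r\sqrt{m+1})^s$.
\end{lemma}

\begin{proof}
    The function $\iprod{X,z^{\otimes m}}/(\sum_jz_j^2)^{m/2}$ is holomorphic on the complex ball of radius $\rho=1/(4\sqrt{m+1})$ around any real unit vector. Indeed, for $z=a+\mathrm ib$ in this ball, $\operatorname{Re}\sum_jz_j^2=\norm a^2-\norm b^2\ge1/2$. Its modulus there is at most
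    \[
        \Bigl(\frac{\norm a^2+\norm b^2}{\norm a^2-\norm b^2}\Bigr)^{m/2}\le(1+4\rho^2)^{m/2}\le2\,.
    \]
    Cauchy's estimate on complex lines and polarization give $\norm{D^j\phi}_{\sf op}\lesssim\rho^{-j}$ for $j\le s$.
\end{proof}

\subsection{Estimating test error}\label{sec:validate}

For a known network $g$ with $\norm g\lesssim1$, one query estimates $\norm{f-g}^2-\norm f^2=\norm g^2-2\iprod{f,g}$ to error $O(\tau)$. Suppose a list of such networks contains one within $\epsilon/2$ of $f$. If $\tau$ is at most a small multiple of $\epsilon^2$, then the network with the smallest estimate is within $\epsilon$ of $f$.

\section{Polynomial construction}

The next lemma lets a single moment tensor control every smooth statistic of a measure with few atoms, however close together they are.

\begin{lemma}\label{lem:poly}
    Let $y_0,y_1,\dots,y_n$ be unit vectors and let $\ell\ge n-1$. Let $F$ be a $C^{n-1}$ function on the sphere with $F(-y)=(-1)^\ell F(y)$. There is a tensor $X$ of order $\ell$ such that
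    \[
        \norm X\lesssim\norm F_{C^{n-1}}\qquad\text{and}\qquad\iprod{X,y_i^{\otimes\ell}}=F(y_i)\quad\text{for }1\le i\le n\,.
    \]
    If $F$ is $C^n$, then also $|F(y_0)-\iprod{X,y_0^{\otimes\ell}}|\lesssim\norm F_{C^n}\prod_{i=1}^n\dist(y_0,y_i)$.
\end{lemma}

\begin{proof}
    Work in the span of $y_0,\dots,y_n$. It has bounded dimension, so a random choice shows that it contains a unit vector $g$ with $|\iprod{g,y_i}|\gtrsim1$ for all $i$. Put $z_i=y_i/\iprod{g,y_i}$ and $\psi(z)=\norm z^\ell F(z/\norm z)$. Then $\psi(tz)=t^\ell\psi(z)$ for all real $t\ne0$, and $\norm{z_0-z_i}\lesssim\dist(y_0,y_i)$. On the convex hull of the $z_i$ we have $1\le\norm z\lesssim1$, so $\norm{D^j\psi}_{\sf op}\lesssim\norm F_{C^j}$ there.

    Write $\int_{[b_0,\dots,b_j]}\Psi$ for the integral of $\Psi(b_0+\sum_{i=1}^jt_i(b_i-b_0))$ over $\{t_i\ge0,\ \sum_it_i\le1\}$. For $j=0$ this is $\Psi(b_0)$. By the fundamental theorem of calculus,
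    \[
        \int_{[b_0,\dots,b_{j-1},z]}\Psi-\int_{[b_0,\dots,b_{j-1},b_j]}\Psi=\int_{[b_0,\dots,b_j,z]}D\Psi[z-b_j]\,.
    \]
    Applying this $n$ times gives Micchelli's form of Kergin interpolation, valid for $z$ in the convex hull:
    \[
        \psi(z)=\sum_{j=0}^{n-1}\int_{[z_1,\dots,z_{j+1}]}D^j\psi[z-z_1,\dots,z-z_j]+\int_{[z_1,\dots,z_n,z]}D^n\psi[z-z_1,\dots,z-z_n]\,.
    \]
    The last term vanishes at $z_1,\dots,z_n$, so the sum interpolates $\psi$ at these points. By smooth approximation, this remains true when $\psi$ is only $C^{n-1}$.

    In the $j$-th summand, replace each $z-z_i$ by $z-\iprod{g,z}z_i$ and multiply by $\iprod{g,z}^{\ell-j}$. This changes nothing on the hyperplane $\iprod{g,z}=1$, and turns the sum into a form $\iprod{X,z^{\otimes\ell}}$ with $\norm X\lesssim\norm F_{C^{n-1}}$. Homogeneity transfers the interpolation from the $z_i$ to the $y_i$. The last term, evaluated at $z_0$, gives the error bound.
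\end{proof}

\begin{corollary}\label{cor:stable}
    Let $n\ge3$ and $L=2\lfloor n/2\rfloor$. If $\mu$ has at most $n$ atoms, $\norm\mu_1\lesssim1$, and $\norm{T_L(\mu)}\lesssim\eta\le1$, then $\norm{f_{0,\mu}}\lesssim\eta^{3/(2(n-1))}$.
\end{corollary}

\begin{proof}
    For even $m$ we have $\norm{T_m(\mu)}=\mu(\phi)$ for some $\phi$ as in Lemma~\ref{lem:bernstein}. Interpolating $\phi$ with $\ell=L\ge n-1$ gives $\mu(\phi)\lesssim\eta\,(m+1)^{(n-1)/2}$. Apply Lemma~\ref{lem:sum}.
\end{proof}

\section{Lower bounds}

From now on $L\triangleq2\lfloor n/2\rfloor$. We construct the planar example in \S\ref{sec:cluster}, show in \S\ref{sec:hide} that a fixed query rarely detects a random copy of it, and prove Theorem~\ref{thm:main}(a) in \S\ref{sec:lb}.

\subsection{A cluster with small moments}\label{sec:cluster}

\begin{lemma}\label{lem:cluster}
    Let $n\ge6$ and let $\delta>0$ be sufficiently small in terms of $n$. There is a network $h\in\cC_n$ on $\R^2$ with no linear part, $h=f_{0,\mu}$, whose $n$ atoms $(\cos\theta_i,\sin\theta_i)$ and weights $\mu_i$ satisfy:
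    \begin{enumerate}
        \item[(i)] $|\mu_i|\gtrsim1$, and $|\theta_i-\theta_j|\asymp\delta$ for $i\ne j$;
        \item[(ii)] $T_m(\mu)=0$ for all even $m<L$;
        \item[(iii)] $|\sum_j\mu_je^{\mathrm il\theta_j}|\lesssim(\delta(|l|+1))^{n-1}$ for every integer $l$.
    \end{enumerate}
\end{lemma}

\begin{proof}
    We will choose real nodes $t_1,\dots,t_n$ with $|t_i|\lesssim1$ and $|t_i-t_j|\gtrsim1$. Let $a_i=\prod_{j\ne i}(t_i-t_j)^{-1}$. Then $\sum_ia_ig(t_i)$ is the divided difference of $g$ of order $n-1$. It vanishes on polynomials of degree at most $n-2$, and is bounded by the supremum of $|g^{(n-1)}|$ over the convex hull of the nodes. Put
    \[
        \rho_i=\sqrt{1+\delta^2t_i^2}\,,\qquad u_i=(1,\delta t_i)/\rho_i\,,\qquad\lambda_i=a_i\rho_i^{L-2}/Z\,,
    \]
    where $Z\asymp1$ makes $\sum_i|\lambda_i|=1$. Let $\sigma_i=-1$ for $i\le3$ and $\sigma_i=1$ for $i>3$, and define $h=\sum_i\lambda_i\,\relu(\iprod{\sigma_iu_i,\cdot})$. Its even part is $f_{0,\mu}$, with atoms $u_i$ and weights $\mu_i=\lambda_i/2$.

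    Property (i) holds because $\theta_i=\arctan(\delta t_i)$. The tensor $T_{L-2}(\mu)$ is proportional to $\sum_ia_i(1,\delta t_i)^{\otimes(L-2)}$, which is zero since $L-2\le n-2$. Taking partial traces gives (ii). For (iii), take $g(t)=(1+\delta^2t^2)^{(L-2)/2}e^{\mathrm il\arctan(\delta t)}$.

    It remains to choose the nodes so that the linear part of $h$ vanishes, that is,
    \begin{equation}\label{eq:linear}
        \sum_i\sigma_ia_i\rho_i^{L-3}\,(1,t_i)=0\,.
    \end{equation}
    Let $(t_1,t_2,t_3)=(1,2,3)$ and $A(t)=(t-1)(t-2)(t-3)$. For $\xi\in\R^2$, let $t_4,\dots,t_n$ be the roots of
    \[
        B_\xi(t)=\prod_{j=1}^{n-3}(t-j)+\beta+R_\xi(t)\,,
    \]
    where $R_\xi$ has degree at most $2$ and takes the values $\xi_1,\xi_2$ and $\xi_3\triangleq0$ at $1,2,3$. Since $n-3\ge3$, the polynomial $B_\xi$ is monic and $B_\xi(i)=\beta+\xi_i$ for $i\le3$. Fix $\beta>0$ so small that $B_0$ has simple real roots. For $\xi$ near $0$, all $n$ nodes are then real and distinct, and they depend smoothly on $\xi$.

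    As $\sum_ia_i(1,t_i)=0$, the left side of Eq.~\eqref{eq:linear} at $\delta=0$ equals
    \[
        -2\sum_{i=1}^3\frac{(1,i)}{A'(i)\,(\beta+\xi_i)}\,.
    \]
    At $\xi=0$ this is a second divided difference of an affine function, so it vanishes. Its partial derivatives in $\xi_1$ and $\xi_2$ are nonzero multiples of $(1,1)$ and $(1,2)$. By the implicit function theorem, Eq.~\eqref{eq:linear} has a solution $\xi(\delta)$ for all small $\delta$, with $\xi(\delta)\to0$ as $\delta\to0$. The resulting nodes are bounded and separated, as required.
\end{proof}

\subsection{A random copy is (almost) invisible}\label{sec:hide}

Take $\delta=K\epsilon^{2/3}$, where $K$ is a large constant depending only on $k$. For an orthonormal pair $U=(u,v)$ in $\R^d$ and a function $g$ on $\R^2$, let $g_U(x)=g(\iprod{u,x},\iprod{v,x})$.

\begin{lemma}\label{lem:hide}
    Assume the hypotheses of Theorem~\ref{thm:main}(a), with $c$ small enough and $C$ large enough. For every $q$ with $\norm q\le1$ and uniformly random $U$,
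    \[
        \Pr\bigl[\,|\iprod{q,h_U}|>Cp^{L/2}\tau_n\,\bigr]\le2e^{-p}\,.
    \]
\end{lemma}

\begin{proof}
    Let $\Gamma(y)=\E_\gamma[q(x)\,|\iprod{y,x}|]$ and $u(\theta)=u\cos\theta+v\sin\theta$. Then $\iprod{q,h_U}=\sum_i\mu_i\Gamma(u(\theta_i))$, and each $u(\theta)$ is uniform on the sphere. Expand $\Gamma=\sum_j\Gamma_j$ in spherical harmonics. Only even degrees occur. The space of harmonics of degree $j$ has dimension $N_j=\binom{d+j-2}{j}+\binom{d+j-3}{j-1}$, which increases with $j$ and is at least $(d/j)^j$ for $2\le j\le d$.

    In polar coordinates, $\Gamma$ is the image of $\bar q(z)=d^{-1/2}\,\E_\gamma\bigl[\norm x\,q(\norm xz)\bigr]$ under the integral operator on the sphere with kernel $\sqrt d\,|\iprod{y,z}|$. By Cauchy--Schwarz, $\norm{\bar q}_{L_2}\le1$. The operator has Hilbert--Schmidt norm $1$ and, by the Funk--Hecke formula, acts as a scalar on each space of harmonics. That scalar is therefore at most $N_j^{-1/2}$ in absolute value. Hence
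    \begin{equation}\label{eq:harmonics}
        \Bigl\|\sum_{j'\ge j}\Gamma_{j'}\Bigr\|_{L_2}\le N_j^{-1/2}\qquad\text{and}\qquad\norm{\Gamma_j}_{L_p}\le p^{j/2}N_j^{-1/2}\,.
    \end{equation}
    The second bound uses Gaussian hypercontractivity, $\norm Y_{L_p(\gamma)}\le(p-1)^{j/2}\norm Y_{L_2(\gamma)}$ for polynomials of degree $j$ and $p\ge2$. For homogeneous $Y$ this passes to the sphere, because the radial factor $\norm x^j$ has $L_p$ norm at least its $L_2$ norm.

    Let $Z_j=\sum_i\mu_i\Gamma_j(u(\theta_i))$. By Lemma~\ref{lem:cluster}(ii), $Z_j=0$ for $j<L$. The function $\theta\mapsto\Gamma_j(u(\theta))$ is a trigonometric polynomial of degree at most $j$. By Minkowski's inequality, each of its Fourier coefficients, viewed as a function of $U$, has $L_p$ norm at most $\norm{\Gamma_j}_{L_p}$. So Lemma~\ref{lem:cluster}(iii) gives $\norm{Z_j}_{L_p}\lesssim j^n\delta^{n-1}\norm{\Gamma_j}_{L_p}$. With $J=\lfloor d/(9p)\rfloor$,
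    \[
        \Bigl\|\sum_{j\le J}Z_j\Bigr\|_{L_p}\lesssim\delta^{n-1}\sum_{j=L}^Jj^n\Bigl(\frac{pj}d\Bigr)^{j/2}\le\delta^{n-1}\Bigl(\frac pd\Bigr)^{L/2}\sum_{j\ge L}j^{n+L/2}3^{L-j}\lesssim p^{L/2}\tau_n\,.
    \]
    By Markov's inequality, this part exceeds $e$ times its $L_p$ norm with probability at most $e^{-p}$.

    By Eq.~\eqref{eq:harmonics}, the rest of $\iprod{q,h_U}$ has $L_2$ norm at most $N_J^{-1/2}\le3^{-J}$. Since $p\le c\sqrt d$, we have $J\ge(n+1)p$. So except with probability $e^{-p}$, the rest is at most $e^{-np}\le(\epsilon/d)^n\le\tau_n$ in absolute value.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a)}\label{sec:lb}

Let $\tau=Cp^{L/2}\tau_n$. For any $Q$ queries chosen independently of $U$, Lemma~\ref{lem:hide} shows that with probability at least $1-2\epsilon/d\ge0.99$,
\begin{equation}\label{eq:good}
    |\iprod{q,h_U}|\le\tau\quad\text{for each of these queries }q\,.
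\end{equation}
In each case below we specify a random target and a \emph{reference function} $g$. The oracle answers $\iprod{q,g}$ whenever this is within tolerance, and answers exactly otherwise. It suffices to bound the average success probability for each fixed setting of the learner's random bits. By Lemmas~\ref{lem:kink} and~\ref{lem:cluster}(i), $\norm h>2\epsilon$ if $K$ is large.

\paragraph{Adaptive learners, $n=k$.} The target is $\pm h_U$ with a random sign, and the reference is $0$. Consider the queries that the learner makes when all answers are $0$. If Eq.~\eqref{eq:good} holds for them, the learner does receive these answers, for either sign. Its output cannot be within $\epsilon$ of both targets. It thus succeeds with probability at most $0.51$.

\paragraph{Non-adaptive learners, $n=2k$.} Split the neurons of $h$ into two halves, so that $h=f-f'$ with $f,f'\in\cC_k$. The target is $f_U$ or $f'_U$ at random, and the reference is $f'_U$. The queries do not depend on $U$. If Eq.~\eqref{eq:good} holds, both targets produce the same answers. The success probability is again at most $0.51$.

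\paragraph{One-stage learners, $n=k+1$.} Rotate the plane so that $\theta_n=0$, which preserves properties (i)--(iii). Write $h=f-f'$, where $f\in\cC_k$ consists of the first $k$ neurons. The target is $f_U$. The reference is the single neuron $f'_U$, which depends on $u$ but not on $v$. If Eq.~\eqref{eq:good} holds, the learner outputs the list $\mathcal L(u)$ that it computes from the reference answers, and this list depends only on $u$.

Fix $u$, and let $v,v'\perp u$ be unit vectors with $|\iprod{v,v'}|\le1/2$. The atom $u\cos\theta_1+v\sin\theta_1$ is at distance $\gtrsim\delta$ from the other atoms of $f_{(u,v)}$, and from the whole plane spanned by $u$ and $v'$. By Lemma~\ref{lem:kink}, $\norm{f_{(u,v)}-f_{(u,v')}}>2\epsilon$ if $K$ is large. So the set of $v$ for which a given function is within $\epsilon$ of $f_{(u,v)}$ is contained in a set $\{v:|\iprod{v,v_0}|>1/2\}$, which has probability at most $2e^{-(d-1)/8}$. By a union bound over $\mathcal L(u)$, the success probability is at most $0.01+2Qe^{-(d-1)/8}<2/3$. \qed

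\section{Algorithms and analysis}

We now prove Theorem~\ref{thm:main}(b). The target is $f_{w,\mu}$ with atoms $u_1,\dots,u_k$. The tolerance is $\tau=c\,\tau_n$, and we put
\[
    \eta\triangleq\tau d^{L/2}=c\,\epsilon^{2(n-1)/3}\,.
\]
No hidden constant below depends on $c$. An error of $O(\eta^{3/(2(n-1))})$ can therefore be made an arbitrarily small fraction of $\epsilon$. Each algorithm also forms an estimate $\hat w$ with $\norm{\hat w-w}\le\tau\sqrt d\le\epsilon/8$.

\subsection{The non-adaptive learner}

Here $n=L=2k$. Compute an estimate $\hat T$ of $T_L(\mu)$ with error $O(\eta)$, and let $V=\PCA(\hat T)$. By Lemma~\ref{lem:pca}, and because the flattening of $T_L(\mu)$ has rank at most $k$, projecting one mode onto $V$ changes $T_L(\mu)$ by $O(\eta)$. Hence so does projecting all modes. The projected tensor $\sum_i\mu_i(\Pi_Vu_i)^{\otimes L}$ is the moment tensor of a measure with at most $k$ atoms in $V$ and weights in $[-1,1]$.

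A search over an $\eta$-net of such measures finds $\hat\mu$ with $\norm{T_L(\hat\mu)-\hat T}\lesssim\eta$. Corollary~\ref{cor:stable}, applied to $\mu-\hat\mu$, shows that $f_{\hat w,\hat\mu}$ is within $\epsilon$ of the target.

\subsection{The one-stage learner}

Here $n=k+1$, so $L\ge k$. Form $V=\PCA(\hat T)$ from an estimate of $T_L(\mu)$ as before, and extend it to any subspace $V'$ of dimension $2k$. Output all $f_{\hat w,\hat\mu}$ such that $\hat\mu$ has $k$ atoms from an $\epsilon/(8k)$-net of the unit sphere of $V'$, and weights from an $\epsilon/(8k)$-net of $[-1,1]$.

Some orthogonal map fixes $V$ pointwise and sends all the $u_i$ into $V'$. Let $\mu'$ be the image of $\mu$ under this map. The list contains a function within $\epsilon/2$ of $f_{w,\mu'}$, so the following lemma proves correctness.

\begin{lemma}
    $\norm{f_{0,\mu}-f_{0,\mu'}}\lesssim\eta^{3/(2k)}$.
\end{lemma}

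\begin{proof}
    By Lemma~\ref{lem:pca}, and Lemma~\ref{lem:poly} with $\ell=L-1\ge k-1$, every unit vector $v\perp V$ and odd function $\psi$ satisfy
    \begin{equation}\label{eq:odd}
        |\mu(\iprod{v,\cdot}\,\psi)|\lesssim\eta\,\norm\psi_{C^{k-1}}\,.
    \end{equation}
    Let $m$ be even, $\norm X\le1$, and $\phi(u)=\iprod{X,u^{\otimes m}-(\Pi_Vu)^{\otimes m}}$. The function $\Phi(z)=\norm z^{k+1}\phi(z/\norm z)$ is even, is $C^k$ on $\R^d$, and vanishes on $V$. By Lemma~\ref{lem:bernstein}, its derivatives of order at most $k$ on the unit ball are $O((m+1)^{k/2})$.

    Let $\{v_j\}$ be an orthonormal basis of the span of the $k$ vectors $\Pi_V^\perp u_i$. At every atom $u=u_i$,
    \[
        \phi(u)=\sum_j\iprod{v_j,u}\,\psi_j(u)\,,\qquad\text{where}\quad\psi_j(u)=\int_0^1D\Phi(\Pi_Vu+t\,\Pi_V^\perp u)[v_j]\,dt\,.
    \]
    Each $\psi_j$ is odd and has $\norm{\psi_j}_{C^{k-1}}\lesssim(m+1)^{k/2}$. Applying Eq.~\eqref{eq:odd} and maximizing over $X$ gives
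    \[
        \Bigl\|T_m(\mu)-\sum_i\mu_i(\Pi_Vu_i)^{\otimes m}\Bigr\|\lesssim\eta\,(m+1)^{k/2}\,.
    \]
    Our orthogonal map fixes the second tensor, so the same bound holds with $T_m(\mu')$ in place of $T_m(\mu)$. Apply Lemma~\ref{lem:sum} to $\mu-\mu'$.
\end{proof}

\subsection{The adaptive learner: overview}

For the rest of the paper $n=k$, so $L\ge k-1$. The one-stage argument uses $k$ derivatives of $\phi$, one of which is spent dividing by $\iprod{v,\cdot}$. This division costs nothing for atoms at constant distance from the computed subspace. We therefore locate atoms only to constant accuracy, magnify the picture, and repeat.

For a unit vector $e$ and a scale $r\in\{1,\frac12,\frac14,\dots\}$, let $M=r^{-2}-1$ and
\[
    \Lambda=ee^\top+r^{-1}(I-ee^\top)\,,\qquad\omega(t)=t^{2M}\Bigl(\frac1{M+1}\sum_{l=0}^Mt^{2l}\Bigr)^2\,.
\]
The \emph{magnified measure} $\nu=\nu_{e,r}$ has atoms and weights
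\[
    y_i=\frac{\Lambda u_i}{\norm{\Lambda u_i}}\,,\qquad\nu_i=\mu_i\,\omega(\iprod{e,u_i})\,\norm{\Lambda u_i}^{L+2}\,.
\]
The map $G_{e,r}(y)=\Lambda^{-1}y/\norm{\Lambda^{-1}y}$ undoes the magnification. For $r=1$ it is the identity and $\nu=\mu$. Algorithm~\ref{alg:zoom} uses a small constant $c_0$, which is fixed in \S\ref{sec:final}.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{\textsc{ZoomLearn}($\epsilon$)}\label{alg:zoom}
    Let $r_*$ be the power of $1/2$ in $(\epsilon/16,\epsilon/8]$. Let $\cE_1$ consist of one arbitrary unit vector, and let the other sets $\cE_r$ be empty.\;
    \For{$r=1,\frac12,\dots,2r_*$ and each $e\in\cE_r$}{
        Form an estimate $\hat A$ of $T_L(\nu_{e,r})$. Let $a_1,\dots,a_k$ be an orthonormal basis of $W_0=\PCA(\hat A)$.\;
        Form estimates $\hat A_{ij}$ of $T_{L+2}(\nu_{e,r})(a_i,a_j,\cdot)$. Let $W=\PCA(\hat A,(\hat A_{ij})_{i,j})$.\;
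        For each $y$ in a $c_0$-net of the unit sphere of $W$, add $G_{e,r}(y)$ to $\cE_{r/2}$.\;
    }
    List all $f_{\hat w,\hat\mu}$ with $k$ atoms in $\cE_{r_*}$ and weights in an $\epsilon/(8k)$-net of $[-1,1]$.\;
    \Return{the function selected from this list as in \S\ref{sec:validate}}
\end{algorithm}

In \S\ref{sec:estimate} we bound the error of the estimates. In \S\ref{sec:twopca} we show that $\nu$ is negligible near any atom far from $W$. This is where the second PCA is needed: for odd $k$, a tensor of order $k-1$ alone is one order short.

\subsection{Estimating the magnified moments}\label{sec:estimate}

\begin{lemma}\label{lem:estimate}
    Let $\ell\in\{L,L+2\}$ and $\norm X\le1$. There is an explicit polynomial $q$, depending only on $e,r,X$, with $\norm q\lesssim r^{-3/2}$ and $\iprod{q,f_{w,\mu}}=\iprod{X,T_\ell(\nu)}$. Consequently every tensor in Algorithm~\ref{alg:zoom} can be estimated to error $O(\eta r^{-3/2})$ with $d^L$ queries.
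\end{lemma}

\begin{proof}
    Write $t=\iprod{e,u}$, so that $\norm{\Lambda u}^2=t^2+(M+1)(1-t^2)$ on the sphere. Then
    \[
        \iprod{X,T_\ell(\nu)}=\mu\bigl(b(t)\,\iprod{X,(\Lambda u)^{\otimes\ell}}\bigr)\,,
    \]
    where $b=\omega$ for $\ell=L+2$, and $b(t)=\omega(t)\,(t^2+(M+1)(1-t^2))$ for $\ell=L$. The coefficient of $t^{2l}$ in $\omega$ is $(M+1-|l-2M|)_+/(M+1)^2$. It is at most $1/(M+1)$, and consecutive coefficients differ by at most $1/(M+1)^2$. So in both cases $b(t)=\sum_{l=M}^{3M+1}b_lt^{2l}$ with $|b_l|\le2/(M+1)$.

    Let $X_l$ be the symmetric tensor of the form $t^{2l}\iprod{X,(\Lambda u)^{\otimes\ell}}$, which has degree $N=2l+\ell$. We claim that $\norm{X_l}\lesssim1$ for $l\ge M$. Use coordinates in which $e$ is the first basis vector. The symmetric tensors of distinct monomials $u^\alpha$ are orthogonal, with squared norms $\alpha!/|\alpha|!$. If $|\alpha|=\ell$ and $\alpha_1=\ell-j$, then substituting $\Lambda u$ for $u$ and multiplying by $t^{2l}$ multiplies the squared norm by
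    \[
        (M+1)^j\,\frac{(N-j)!}{N!}\cdot\frac{\ell!}{(\ell-j)!}\le\ell!\,,
    \]
    since $N-j+1\ge M+1$. Distinct monomials remain distinct, which proves the claim.

    Take $q=\sum_lb_l\,c_{2l+\ell}^{-1}\iprod{X_l,H_{2l+\ell}}$. By Eq.~\eqref{eq:hermite} it has the required correlation. Its terms are orthogonal, so $\norm q^2\lesssim(M+1)\cdot(M+1)^{-2}\cdot(M+1)^{5/2}=r^{-3}$. Each of the $d^L$ entries of a tensor in the algorithm is thus obtained to error $O(\tau r^{-3/2})$.
\end{proof}

\subsection{Atoms far from $W$ are negligible}\label{sec:twopca}

\begin{lemma}\label{lem:twopca}
    Let $\nu$ have atoms $y_1,\dots,y_k$ and arbitrary real weights. Let $W_0$ be a subspace and $v$ a unit vector with $\iprod{v,y_1}\ge c_0$. Suppose that
    \[
        \norm{T_L(\nu)(v',\cdot)}\le\zeta\,,\qquad\norm{T_L(\nu)(v,\cdot)}\le\zeta\,,\qquad\norm{T_{L+2}(\nu)(a,a,v,\cdot)}\le\zeta
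    \]
    for all unit vectors $v'\perp W_0$ and $a\in W_0$. Then $|\nu(F)|\lesssim\zeta\norm F_{C^{k-1}}$ for every even smooth $F$ supported within distance $c_0/2$ of $\pm y_1$.
\end{lemma}

\begin{proof}
    Let $s_i$ be the sine of the angle between $y_1$ and $y_i$, and put $\kappa=|\nu_1|\prod_{i=2}^ks_i$. We can write $F=\iprod{v,\cdot}\,\psi$ with $\psi$ odd and $\norm\psi_{C^{k-1}}\lesssim\norm F_{C^{k-1}}$. Use Lemma~\ref{lem:poly} with $\ell=L-1\ge k-2$ to interpolate $\psi$ at the $k-1$ points $y_2,\dots,y_k$, with $y_1$ as the extra point. This gives $|\nu(F)|\lesssim(\zeta+\kappa)\norm F_{C^{k-1}}$. It remains to show that $\kappa\lesssim\zeta$, and we may assume $\kappa>0$.

    \emph{Reduction to three atoms.} For $i\ge2$ let $g_i=(y_1-\iprod{y_1,y_i}y_i)/s_i$. This is a unit vector with $g_i\perp y_i$ and $\iprod{g_i,y_1}=s_i$. Contract the tensors in the hypothesis with $g_4,\dots,g_k$ and with $L-k+1$ copies of $y_1$, which is $L-2$ unit vectors in all. This replaces $\nu_i$ by $\beta_i=\nu_i\iprod{y_1,y_i}^{L-k+1}\prod_{j\ge4}\iprod{g_j,y_i}$, and $\beta_i=0$ for $i\ge4$. So the matrices
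    \[
        S=\sum_{i=1}^3\beta_iy_iy_i^\top\,,\qquad S_a=\sum_{i=1}^3\beta_i\iprod{a,y_i}^2y_iy_i^\top
    \]
    satisfy $\norm{\Pi_{W_0}^\perp S}_{\sf op},\ \norm{Sv},\ \norm{S_av}\le\zeta$. Also $\kappa=|\beta_1|s_2s_3=|g_2^\top Sg_3|\le\norm S_{\sf op}$.

    Let $P$ be a two-dimensional subspace containing $y_2$ and $y_3$. Since $\Pi_P^\perp Sv=\beta_1\iprod{v,y_1}\Pi_P^\perp y_1$,
    \begin{equation}\label{eq:planar}
        \norm{\Pi_P^\perp S}_{\sf op}=|\beta_1|\,\norm{\Pi_P^\perp y_1}\le\zeta/c_0\,.
    \end{equation}
    If $\norm S_{\sf op}\le10\zeta/c_0$ we are done. Otherwise a unit eigenvector of $S$ with eigenvalue of largest magnitude is within $1/10$ of both $W_0$ and $P$. Hence some unit vector $a\in W_0$ has $\norm{\Pi_Pa}\ge1/2$.

    \emph{A cubic identity on $P$.} Choose orthonormal coordinates $(t_1,t_2)$ on $P$ in which $\iprod{a,y}=\norm{\Pi_Pa}\,t_1$. Every cubic form in $t_1,t_2$ is $t_1^2+t_2^2$ times a linear form plus $t_1^2$ times a linear form. So there are vectors $b,b'$ of norm $O(1)$ such that
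    \[
        R(y)=\iprod{y_1,y}\iprod{g_2,y}\iprod{g_3,y}-\norm y^2\iprod{b,y}-\iprod{a,y}^2\iprod{b',y}
    \]
    vanishes on $P$. As $R$ is $O(1)$-Lipschitz on the unit ball, $|R(y_1)|\lesssim\norm{\Pi_P^\perp y_1}$. Evaluate the definition of $R$ at $y_i$, multiply by $\beta_i\iprod{v,y_i}$, and sum over $i\le3$:
    \[
        \beta_1\iprod{v,y_1}\,s_2s_3=\iprod{b,Sv}+\iprod{b',S_av}+\beta_1\iprod{v,y_1}R(y_1)\,.
    \]
    Each term on the right is $O(\zeta)$, the last by Eq.~\eqref{eq:planar}. Thus $c_0\kappa\lesssim\zeta$.
\end{proof}

\subsection{Putting everything together}\label{sec:final}

Say that $(e,r)$ \emph{covers} $u_i$ if $r=1$ or $\dist(u_i,e)\le r$. We first record the geometry of $G=G_{e,r}$. Let $\Omega$ be the whole sphere if $r=1$, and the set of unit vectors with $|\iprod{e,y}|>1/2$ otherwise. If $r\le1/2$ and $(e,r)$ covers $u_i$, then $|\iprod{e,u_i}|\ge7/8$ and $\norm{\Lambda u_i}\le\sqrt2$, so $|\iprod{e,y_i}|>0.6$. In either case $\Omega$ contains the unit vectors within $1/10$ of $\pm y_i$.

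For $r\le1/2$ and $y\in\Omega$, the vector $G(y)$ is, up to sign, the normalization of $e+r\,y_\perp/\iprod{e,y}$, where $y_\perp=y-\iprod{e,y}e$. Therefore, for every $r$,
\begin{equation}\label{eq:G}
    \norm{D^jG}_{\sf op}\lesssim r\quad\text{on }\Omega\,,\qquad1\le j\le k-1\,.
\end{equation}
Fix $c_0\le1/100$ so small that, whenever $(e,r)$ covers $u_i$, every unit vector $y$ within $3c_0$ of $y_i$ has $\norm{G(y)-u_i}\le r/2$.

\begin{lemma}\label{lem:step}
    Suppose that $(e,r)$ covers $u_i$ for some $e\in\cE_r$, where $r>r_*$, but that $(e',r/2)$ covers $u_i$ for no $e'\in\cE_{r/2}$. Then
    \[
        |\mu(F)|\lesssim\eta\,r^{-3/2}\,\norm F_{k-1,r}
    \]
    for every even smooth $F$ supported within distance $c_0r/2$ of $\pm u_i$.
\end{lemma}

\begin{proof}
    Consider the iteration for $(e,r)$. If $\norm{\Pi_W^\perp y_i}<c_0$, then some net point is within $3c_0$ of $y_i$, and its image under $G$ is within $r/2$ of $u_i$, contrary to assumption. So there is a unit vector $v\perp W$ with $\iprod{v,y_i}\ge c_0$. By Lemmas~\ref{lem:pca} and~\ref{lem:estimate}, the hypotheses of Lemma~\ref{lem:twopca} hold at $y_i$ with $\zeta=O(\eta r^{-3/2})$.

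    By the definition of $\nu$, we have $\mu(F)=\nu(\tilde F)$, where
    \[
        \tilde F(y)=\frac{F(G(y))\,\norm{\Lambda^{-1}y}^{L+2}}{\omega(\iprod{e,G(y)})}\quad\text{on }\Omega\,,
    \]
    and $\tilde F=0$ elsewhere. The map $u\mapsto\Lambda u/\norm{\Lambda u}$ is $(1/r)$-Lipschitz on the sphere, since $\norm{\Lambda u}\ge1$. So the even function $\tilde F$ is supported within $c_0/2$ of $\pm y_i$.

    It remains to check that $\norm{\tilde F}_{C^{k-1}}\lesssim\norm F_{k-1,r}$. For $r=1$ we have $\tilde F=F$, so let $r\le1/2$. By Eq.~\eqref{eq:G} and the chain rule, the derivatives of $F\circ G$ of order at most $k-1$ on $\Omega$ are $O(\norm F_{k-1,r})$. The factor $\norm{\Lambda^{-1}y}^{L+2}$ is a polynomial with bounded derivatives. The function $\omega(\iprod{e,\cdot})$ is a convex combination of the functions $\iprod{e,\cdot}^{2l}$ with $l\le3M$, so its $\norm\cdot_{k-1,r}$ norm is $O(1)$ by Lemma~\ref{lem:bernstein}. Hence the denominator also has bounded derivatives on $\Omega$. Finally, $t=\iprod{e,G(y)}$ satisfies $t^{-2}\le1+3r^2$ on $\Omega$, so the denominator is at least $t^{6M}\ge\exp(-9)$.
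\end{proof}

Call an atom \emph{lost} if no $(e,r_*)$ with $e\in\cE_{r_*}$ covers it. Every atom is covered at scale $1$, so each lost atom $u_i$ satisfies the hypothesis of Lemma~\ref{lem:step} at some scale $r_i>r_*$. Number the lost atoms $u_1,\dots,u_{k'}$ so that $r_1\ge\dots\ge r_{k'}$. Choose even smooth bumps $\chi_i$ with values in $[0,1]$, supported within $c_0r_i/2$ of $\pm u_i$, such that $\chi_i(u_i)=1$ and $\norm{\chi_i}_{k-1,r_i}\lesssim1$. Decompose
\[
    \mu=\mu^*+\sum_{i\le k'}\tilde\chi_i\,\mu\,,\qquad\tilde\chi_i=\chi_i\prod_{j<i}(1-\chi_j)\,,\qquad\mu^*=\prod_{j\le k'}(1-\chi_j)\,\mu\,.
\]
The ordering of the scales ensures that $\norm{\tilde\chi_i}_{k-1,r_i}\lesssim1$. Apply Lemma~\ref{lem:step} to $F=\tilde\chi_i\phi$, with $\phi$ as in Lemma~\ref{lem:bernstein}. For every even $m$ this gives
\[
    \norm{T_m(\tilde\chi_i\mu)}\lesssim\eta\,r_i^{-3/2}\bigl(1+(r_i\sqrt{m+1})^{k-1}\bigr)\le\eta\,r_*^{-3/2}+\eta\,(m+1)^{(k-1)/2}\,.
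\]
By Lemma~\ref{lem:sum},
\[
    \norm{f_{0,\mu}-f_{0,\mu^*}}\lesssim\eta\,\epsilon^{-3/2}+\eta^{3/(2(k-1))}\,.
\]
Since $\eta=c\,\epsilon^{2(k-1)/3}\le c\,\epsilon^{5/2}$, the left side is at most $\epsilon/8$ for small $c$.

The measure $\mu^*$ vanishes on the lost atoms and has $\norm{\mu^*}_1\le1$. Moving its atoms to $\cE_{r_*}$, rounding its weights, and replacing $w$ by $\hat w$ each cost at most $\epsilon/8$. So the list in Algorithm~\ref{alg:zoom} contains a function within $\epsilon/2$ of the target. As $\tau\le c\,\epsilon^2$, the function returned is within $\epsilon$.

Each element of $\cE_r$ produces $O(1)$ elements of $\cE_{r/2}$, and there are at most $\log_2(16/\epsilon)$ such steps. The queries of Lemma~\ref{lem:estimate} have degree $O(\epsilon^{-2})$ along $e$ and degree at most $L+2$ in the other directions. The budget and runtime are therefore polynomial in $d/\epsilon$ for fixed $k$. This completes the proof of Theorem~\ref{thm:main}. \qed

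\begin{remark}
    The assumption $k\ge6$ is needed only to cancel the linear term in Lemma~\ref{lem:cluster}, which requires $n\ge6$. The proofs above give the one-stage threshold for all $k\ge5$, the non-adaptive threshold for all $k\ge3$, and the adaptive upper bound for all $k\ge5$. We have not determined the thresholds for smaller widths, the optimal logarithmic factors, or the dependence of the constants on $k$.
\end{remark}

\end{document}
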